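# Identifying the Cost of Every Head Substitution in a Smooth, Norm-Bounded Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of removing an attention head, or of replacing it by another, is measured by running the edited model. The full table for $L$ layers of $H$ heads therefore takes $LH^2$ forward passes. We prove that the table can be approximated to any fixed accuracy in time nearly linear in that of one pass. The result holds for transformers of fixed depth with a smooth activation function and bounded spectral norms, head dimension, activations and edits. It also needs either a bounded context and number of logits, or a bound on the total attention that each editable position receives. We first show that the loss is Lipschitz in a Gram norm whose trace does not grow with the width or the number of heads. We then sketch the linearized network and correct every nonlinearity on a sparse random set of units. Up to logarithmic factors, $\varepsilon^{-2}$ backward passes estimate all removal and substitution costs, and the largest squared error per head, summed over all heads, is at most $\varepsilon^2$. For algorithms that use the weights through matrix–vector products, this rate is optimal up to logarithms until it reaches $H$. Smoothness is necessary: with ReLU, constant error can require a number of passes linear in $H$. The constants grow rapidly with depth, and we report no experiments.

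## 1 Introduction

Whether one head can stand in for another is decided by what the exchange does to the loss. Anonymous (2026) shows that attention rows do not determine even the local size of the exchange, and measures that size by the recipient-slot distance. The same paper shows that the local size need not order the costs, and its bound on the cost contains an unestimated Lipschitz factor. Costs must then be measured one edit at a time. On Llama-3.2-1B, that study evaluates 300 of the 7,936 within-layer pairs per seed.

Two questions follow. Which geometry on edits controls their effect on the loss? Is there a measurement, much cheaper than one run per edit, that determines all the costs to a prescribed accuracy? Backpropagation is such a measurement for infinitesimal edits (Baur & Strassen, 1983). A substitution is a finite edit, and each one moves every later nonlinearity to a different operating point.

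The nearest earlier results are of three kinds. Michel et al. (2019) and Nanda (2023) score all heads with one gradient, and Kramár et al. (2024) improve this score, in part by recomputing the softmax next to the edit. Zhang & Wang (2026) add the second-order term through Hessian–vector products. Zhang, Zheng & Wang (2026) correct the gradient scores with a few exact measurements. To our knowledge, no earlier method guarantees arbitrary accuracy for the whole table with a number of passes sublinear in the number of heads.

Under the assumptions of Section 2, we obtain three results.

(i) *Identification.* One positive-semidefinite matrix $G$ bounds the cost difference between any two bounded edits, and its trace is bounded independently of the width and the number of heads. Consequently the squared costs of all heads have a bounded sum (Theorem 1).

(ii) *Estimation.* At fixed accuracy, polylogarithmically many backward passes predict the full nonlinear cost of a bounded edit $u$ with error $\varepsilon\|u\|_G$. The passes do not depend on the edit. They give the whole substitution table in nearly linear time (Theorem 2, Corollary 1).

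(iii) *Optimality.* In the matrix–vector model, the dependence on $\varepsilon$ is optimal up to logarithms. With ReLU, the required number of passes becomes linear in the number of heads (Theorem 3).

All statements concern a fixed checkpoint and exact real arithmetic.

## 2 Setup

**Model.** Fix an input of $T$ positions and a causal pre-norm transformer with $L$ blocks, width $d$ and $H\le d$ heads per block. Let $\mathrm{Nor}(x)=x/\sqrt{\tau+\|x\|^2/d}$. In each block, the queries, keys and values $q_{h,t},k_{h,t},v_{h,t}$ are affine functions of $\mathrm{Nor}(x_t)$. The row $(a_{h,ts})_s$ is the causal softmax of $\langle q_{h,t},k_{h,s}\rangle$, and the head output is $\zeta_{h,t}=\sum_s a_{h,ts}v_{h,s}$. With the heads stacked in $\zeta_t$, the block performs

$$x_t\leftarrow x_t+O(\zeta_t+u_t),\qquad x_t\leftarrow x_t+W_3\big(\phi(p_t)\odot p_t'\big),$$

where $p_t=W_1\mathrm{Nor}(x_t)+b_1$ and $p'_t=W_2\mathrm{Nor}(x_t)+b_2$. Taking $W_2=0$ and $b_2=\mathbf 1$ gives an ungated MLP. Centering, rotary embeddings and shared keys and values are allowed. The loss is a weighted average over positions of the cross-entropy of $V$ logits, which are linear in the normalized final state.

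**Edits.** An *edit* $u$ collects the vectors $u_t$ of all blocks at the *editable* positions $t\ge t_0$. Its *cost* is $C(u)=\mathrm{loss}(u)-\mathrm{loss}(0)$. The *slot* of a head is the set of coordinates of $u$ added to its output. Removing $h$ places $-\zeta_h$ in its slot, and the substitution $h\leftarrow g$ places $\zeta_g-\zeta_h$ there. Either edit may be restricted to some of the positions.

**Assumptions.** Norms are Euclidean for vectors and spectral for matrices, and $\|u\|_G^2=u^\top Gu$. For $B\ge2$, the run is *$B$-bounded* if the following hold.

- **(B1)** Every weight matrix of a block, with heads stacked and gains absorbed, has norm at most $B$, as does every unembedding row. The head dimension and $1/\tau$ are at most $B$. In the unedited run, every query, key and value vector has norm at most $B$, and every entry of $p_t$ and $p'_t$ has absolute value at most $B$.
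- **(B2)** The function $\phi$ is twice continuously differentiable, with $|\phi(0)|,|\phi'|,|\phi''|\le B$. GELU and SiLU qualify.

An edit is *admissible* if $\|u\|\le B$. Doubling $B$ makes every removal or substitution at one position admissible. Multiplying $B$ by $2\sqrt T$ does the same for those acting at all editable positions. One further condition is optional.

- **(B3)** In the unedited run, $\sum_t a_{h,ts}\le B$ for every head $h$ and every editable position $s$.

With $t_0=1$, condition (B3) does not restrict the attention paid to a sink at position 0.

**Constants and passes.** The letter $K$ denotes a constant that may change from line to line. It can always be taken at most $(BTV)^{c(L)}$, where $c(L)$ depends only on depth. Under (B3), it can instead be taken to depend only on $L$ and $B$. In neither case does it depend on $d$, $H$, the MLP width or the number of edits.

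A *pass* multiplies each weight matrix, or its transpose, by at most one vector per position. A forward evaluation is a pass, and so is backpropagation along the unedited run from any intermediate quantity. We write $F$ for the operation count of a dense forward evaluation.

## 3 A Gram geometry for intervention costs

**Theorem 1 (Gram bound).** *For every $B$-bounded run there is a positive-semidefinite matrix $G$ with $\operatorname{tr}G\le K$ such that the following hold.*

*(a) Lipschitz bound. For all admissible $u,u'$,*
$$|C(u)-C(u')|\le\|u-u'\|_G.$$

*(b) Square summability. If $C_h^*$ is the largest value of $|C(u)|$ over admissible edits in the slot of head $h$, then $\sum_h (C_h^*)^2\le K$. The sum runs over all $LH$ heads.*

*(c) Low dimension. For every $\varepsilon\in(0,1)$ there is an orthogonal projection $P$ of rank at most $K/\varepsilon^2$ with $|C(u)-C(Pu)|\le\varepsilon$ for all admissible $u$.*

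An ordinary Lipschitz bound is part (a) with $G$ a multiple of the identity. Its trace grows with the number of heads, and it allows every head to have a cost of order one. Part (b) excludes this. On a given input, at most $K/\varepsilon^2$ heads admit any admissible edit of absolute cost above $\varepsilon$. The root mean square cost per head is $O(H^{-1/2})$, so an informative estimate of the table must be accurate below that scale.

The scale is attained, and low-order Taylor expansions can miss it entirely. Appendix D gives a 5-bounded run in which the gradient and Hessian of $C$ vanish at zero, while each of the $H$ removals changes the loss by at least a constant times $H^{-1/2}$.

The proof pulls a quadratic form back through the network. At a smooth nonlinearity, the Jacobian changes only in proportion to how far each unit has moved. The units have bounded total squared movement, so each step increases the trace by a bounded factor (Appendices A and B).

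## 4 Estimating every cost

**Theorem 2 (Estimation from few passes).** *Consider a $B$-bounded run, with $G$ as in Theorem 1. Let $\varepsilon,\delta\in(0,1/2]$ and $N\ge1$. Given $B$, a randomized algorithm makes*
$$m\le K\varepsilon^{-2}\log^3(F/\varepsilon)\log(N/\delta)$$
*passes and returns a predictor $\hat C$. For any $N$ admissible edits chosen independently of its randomness, with probability at least $1-\delta$ all of them satisfy*
$$|\hat C(u)-C(u)|\le\varepsilon\|u\|_G.$$
*Evaluating $\hat C(u)$ takes at most $m$ inner products with $u$ and $Km^2\operatorname{polylog}(F/\varepsilon)$ further operations. It does not use the weights.*

The error is an $\varepsilon$ fraction of the bound that Theorem 1 gives for the cost itself. The edit need not be small enough for a Taylor series to converge.

The algorithm simulates the edited run without forming its activations. It represents the displacement at each depth as the linearized response to $u$ and to a short list of earlier corrections. Stored backward passes turn this representation into a linear sketch of the displacement. From the sketch, the algorithm recovers the inputs of a few units, evaluates their true nonlinearities and appends the reweighted remainders to the list. Each remainder is at most quadratic in its input, which is why a Euclidean sketch suffices. Theorem 1, applied at intermediate depths, controls how the sampling errors propagate (Appendix C).

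**Corollary 1 (The substitution table).** *Suppose the run is $B$-bounded and the $LH^2$ removals and within-layer substitutions are admissible. For $\varepsilon\in(0,1/2]$, using $K\varepsilon^{-2}\log^4(F/\varepsilon)$ passes and $K\varepsilon^{-4}F\operatorname{polylog}(F/\varepsilon)$ operations in total, one obtains with probability at least $0.99$*
$$\sum_h\max_g\big|\hat C(h\leftarrow g)-C(h\leftarrow g)\big|^2\le\varepsilon^2.$$
*Here $h$ runs over all heads, and $g$ runs over the donors in its layer and removal.*

Direct evaluation takes $LH^2$ forward passes. If $\varepsilon_h$ is the largest error for recipient $h$, the estimates correctly compare a substitution with removal whenever their costs differ by more than $2\varepsilon_h$, and $\sum_h\varepsilon_h^2\le\varepsilon^2$. Choosing the cheapest estimated option for each head gives a vector of single-edit regrets of norm at most $2\varepsilon$. The heads need not be orthogonal or share values.

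## 5 Optimality and the role of smoothness

The next result allows any randomized algorithm that learns about the MLP weights through adaptively chosen exact products with the weight matrices or their transposes. All other computation is free. This includes forward passes, backward passes and Hessian–vector products, with any activation read or overwritten.

**Theorem 3 (Lower bounds).** *There are absolute constants $c,H_0>0$ with the following property. Let $H\ge H_0$ and $1\le m\le H/1000$. Suppose an algorithm uses at most $m$ products to estimate the $H$ removal costs of a transformer with $L=T=1$ and $V=2$.*

*(a) Smooth activations. If its Euclidean error is at most $\eta$ with probability at least $2/3$ on every 5-bounded run with a gated SiLU MLP, then $\eta\ge c/\sqrt m$. The same holds for gated GELU.*

*(b) ReLU. If it meets that guarantee on every ungated ReLU network satisfying (B1) with $B=5$, then $\eta\ge c$.*

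For this class of smooth networks, Corollary 1 and direct evaluation match part (a). The removal table needs $\min\{\varepsilon^{-2},H\}$ passes, up to constants and logarithms. Part (b) shows that bounded norms alone do not suffice. Its example places every neuron at the kink, where the remainder is linear in the input and no longer quadratic. The proofs are in Appendix D.

## 6 Related work

Our sampling step adapts the level sets of Indyk & Woodruff (2005), in the recursive form of Braverman & Ostrovsky (2013). Liang et al. (2020) sketch entrywise transformed matrices in a stream. These works treat one nonlinearity applied to a given input. Here the input of each sketch depends on all earlier estimates, and the errors must be summable over heads. We use the sparse recovery results of Charikar et al. (2002) and Larsen et al. (2016) unchanged.

Verma et al. (2025) estimate the diagonal of a tensor of fixed order from tensor–vector products, which corresponds to one Taylor term. Emadi (2026) and Khemais (2026) bound attention Jacobians in operator norm, whereas Theorem 1 bounds a trace uniformly over a ball of edits. Vardi et al. (2022) found a related contrast between smooth activations and ReLU under spectral norm bounds, for sample complexity. Conditioning a Gaussian matrix on adaptive products is a standard lower-bound method (see Braverman et al., 2020).

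## 7 Conclusion

In a smooth, norm-bounded transformer of fixed depth, the costs of bounded edits are controlled by a Gram matrix of bounded trace. One collection of backward passes estimates them all, at a rate that is optimal up to logarithms in the matrix–vector model.

The results are asymptotic in the width and the number of heads. Our exponent $c(L)$ is exponential in $L$, and the constant under (B3) grows faster still, so the bounds do not establish a speedup on present models. The error is relative to $\|u\|_G$ and not to each individual cost. Editing a constant fraction of the heads at once generally violates the norm bound on edits and remains open.

## References

Anonymous. Identifying the functional distance between attention heads. Submitted to ICLR 2027, 2026.

W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 1983.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

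V. Braverman and R. Ostrovsky. Generalizing the layering method of Indyk and Woodruff: Recursive sketches for frequency-based vectors on streams. *APPROX*, 2013.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

S. M. Emadi. Exact attention sensitivity and the geometry of transformer stability. arXiv:2602.18849, 2026.

P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.

A. Khemais. Cross-layer interaction under weight-space ablation: A closed-form attention Jacobian bound and a test on a real pretrained model. arXiv:2608.03629, 2026.

J. Kramár, T. Lieberum, R. Shah, and N. Nanda. AtP\*: An efficient and scalable method for localizing LLM behaviour to components. arXiv:2403.00745, 2024.

K. G. Larsen, J. Nelson, H. L. Nguyen, and M. Thorup. Heavy hitters via cluster-preserving clustering. *FOCS*, 2016.

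Y. Liang, Z. Song, M. Wang, L. Yang, and X. Yang. Sketching transformed matrices with applications to natural language processing. *AISTATS*, 2020.

P. Michel, O. Levy, and G. Neubig. Are sixteen heads really better than one? *NeurIPS*, 2019.

N. Nanda. Attribution patching: Activation patching at industrial scale. Online report, 2023.

G. Vardi, O. Shamir, and N. Srebro. The sample complexity of one-hidden-layer neural networks. *NeurIPS*, 2022.

B. D. Verma, R. Pratap, and K. Kang. Stochastic trace and diagonal estimator for tensors. arXiv:2510.22157, 2025.

L. Zhang and J. Wang. When attribution patching lies: Diagnosis and a second-order correction. arXiv:2606.09899, 2026.

L. Zhang, M. Zheng, and J. Wang. Correcting attribution patching with a few exact measurements. arXiv:2610.27393, 2026.

# Appendix

**Roadmap.** Appendix A reduces a transformer to a chain of simple stages. Appendices B and C prove Theorems 1 and 2 for such chains. Appendix D proves Theorem 3.

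## A Transformers as chains of smooth units

Fix $\beta\ge2$ and a positive integer $b\le\beta$. A *stage* of radius $R\le\beta$ is a map
$$f(x)=Jx+r(x),\qquad r(x)=\sum_e\mu_eE_e\,r_e(U_ex).$$
Each *unit* $e$ has a weight $\mu_e\in(0,1]$, a matrix $U_e$ with at most $b$ rows, and a $C^1$ function $r_e$ with at most $b$ outputs. The matrix $E_e$ copies these outputs into distinct coordinates. We require:

- **(U1)** $\|J\|\le\beta$, $\ \|U_e\|\le1$, $\ \sum_e\mu_eU_e^\top U_e\preceq\beta I$ and $\sum_e\mu_eE_eE_e^\top\preceq\beta I$.
- **(U2)** $r_e(0)=0$, and $\|Dr_e(y)\|\le\beta\|y\|$ for $\|y\|\le R$.

**Lemma 1 (Reduction).** *For a $B$-bounded run, $C=f_D\circ\dots\circ f_1$ on admissible edits, with $D=O(L)$ stages, $\beta\le K$, and at most $KF$ units and coordinates. There are radii $R_0=B,R_1,\dots,R_D\le\beta$ such that $f_\ell$ has radius $R_{\ell-1}$ and maps the ball of that radius into the ball of radius $R_\ell-1$.*

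*Proof.* All variables are displacements from the unedited run. The residual displacement, the unused parts of $u$ and any variable needed later are carried along by the identity.

Each step below has the form $x\mapsto Ax+\sum_e\mu_eE_e\psi_e(U_ex)$ with $\psi_e(0)=0$. It suffices to bound $\|A\|$, the two sums in (U1), and the first two derivatives of $\psi_e$ on the current ball, whose radius we call $R$. Indeed, $r_e(y)=\psi_e(y)-D\psi_e(0)y$ then satisfies (U2). Both $\|J\|$ and the image of the ball are bounded by the Cauchy–Schwarz inequality
$$\Big\|\sum_e\mu_eE_ez_e\Big\|^2\le\Big\|\sum_e\mu_eE_eE_e^\top\Big\|\sum_e\mu_e\|z_e\|^2 .$$
We choose the radii successively and finally take $\beta$ to be the largest bound encountered.

Unless stated otherwise, units have weight one, read disjoint sets of coordinates and write disjoint sets of coordinates. Three scalar functions below have singularities. We use each on a closed half-line that contains its values under admissible edits, and continue it past the endpoint by its second-order Taylor polynomial. This does not change $C$ on admissible edits.

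*Linear steps.* Weight matrices, rotations, centering, residual additions, the insertion of $u$ and the average over positions are linear maps of norm $O(B)$.

*Normalization.* Fix a position with unedited state $x$ and displacement $y$, where $\|y\|\le R$. Put $\sigma^2=\tau+\|x\|^2/d$ and
$$z=\frac{2\langle x,y\rangle+\sum_iy_i^2}{\sigma^2\sqrt d},\qquad w(z)=\sqrt d\,\big((1+z/\sqrt d)^{-1/2}-1\big).$$
Then
$$\mathrm{Nor}(x+y)-\mathrm{Nor}(x)=\frac y\sigma+\frac{x}{\sigma\sqrt d}\,w+\frac{w}{\sqrt d}\,\frac y\sigma .$$
Compute this in five steps:

1. Form the squares $y_i^2$.
2. Form $z$ linearly.
3. Apply $w$.
4. Make $d$ copies of $w/\sqrt d$.
5. Multiply these copies by the numbers $y_i/\sigma$ and add the two linear terms.

The linear maps have norm $O(B)$, because $\sigma^{-2}\le B$, $\|x\|\le\sigma\sqrt d$ and $\|\mathbf 1/\sqrt d\|=1$. If $\sigma'$ is the normalizer at $x+y$, then $|\sigma'-\sigma|\le R$ and $\sigma'\ge B^{-1/2}$. Hence
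$$1+z/\sqrt d=(\sigma'/\sigma)^2\ge(1+R\sqrt B)^{-2}.$$
On this half-line, $|w'|$ and $|w''|$ are at most $(1+R\sqrt B)^5$, uniformly in $d$.

*MLP.* Each neuron at each position is a unit
$$(y,y')\mapsto\phi(p+y)(p'+y')-\phi(p)p'.$$
Its first two derivatives are bounded by a polynomial in $B$ and $R$.

*Attention and loss, without (B3).* Treat each head as one unit with at most $3BT$ inputs. The first two derivatives of softmax have bounded entries, so those of the unit are bounded by a polynomial in $B,T,R$. The unembedding has norm at most $B\sqrt V$. The cross-entropy at each position is a unit with $V$ inputs and bounded first and second derivatives.

Every bound so far is a polynomial of fixed degree in $B,T,V$ and the preceding radii. After $O(L)$ steps, $\beta\le(BTV)^{c(L)}$.

*Attention, with (B3).* Fix a head. Let $\Delta_{ts}$ be the change of $\langle q_t,k_s\rangle$ and $\dot v_s$ the change of $v_s$. Define
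$$Z_t=\sum_sa_{ts}(e^{\Delta_{ts}}-1),\qquad Y_t=\sum_sa_{ts}\big[(e^{\Delta_{ts}}-1)(v_s-\zeta_t)+e^{\Delta_{ts}}\dot v_s\big].$$
Since $\sum_sa_{ts}(v_s-\zeta_t)=0$, the head output changes by $Y_t/(1+Z_t)$.

Use one unit of weight $a_{ts}$ for each pair $s\le t$ with $t\ge t_0$. It reads at most $3B$ coordinates, and its derivatives are bounded in terms of $B$ and $R$. Each output coordinate is written with total weight one, and each query coordinate is read with total weight one. Key and value coordinates are read with total weight at most $B$, by (B3). Positions before $t_0$ do not move, by causality, so their keys and values are constants.

Finally, $1+Z_t\ge e^{-2BR-R^2}$. The division is therefore one more unit for each head and position.

*Loss, with (B3).* Let $\omega_i$ be the unembedding rows, $\pi_i$ the unedited probabilities and $i^*$ the label. A displacement $y$ of the normalized state changes the cross-entropy by
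$$\log(1+Z)-\langle\omega_{i^*},y\rangle,\qquad Z=\sum_i\pi_i\big(e^{\langle\omega_i,y\rangle}-1\big).$$
Use units of weight $\pi_i$ with $U_i=\omega_i^\top/B$. Both sums in (U1) are then at most the identity. The logarithm is one more unit, since $1+Z\ge e^{-BR}$. In this version all bounds depend only on $L$ and $B$. ∎

## B Proof of Theorem 1

For a stage and a positive-semidefinite matrix $G$ on its output space, define
$$g_e=\operatorname{tr}(E_e^\top GE_e),\qquad G^\sharp=\sum_e\mu_eg_eU_e^\top U_e,\qquad G'=2J^\top GJ+2\beta^5G^\sharp .$$
Note that $\|E_ez\|_G^2\le g_e\|z\|^2$.

**Lemma 2 (Pullback).** *We have $\operatorname{tr}G'\le4\beta^7\operatorname{tr}G$, and $\|f(x)-f(x')\|_G\le\|x-x'\|_{G'}$ whenever $\|x\|,\|x'\|\le R$.*

*Proof.* By (U1), $\sum_e\mu_eg_e\le\beta\operatorname{tr}G$ and $\operatorname{tr}(U_e^\top U_e)\le b\le\beta$. Thus $\operatorname{tr}G^\sharp\le\beta^2\operatorname{tr}G$, which gives the trace bound. For $\|x\|\le R$ and any $v$, (U2) and Cauchy–Schwarz give
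$$\|Dr(x)v\|_G\le\beta\sum_e\mu_e\sqrt{g_e}\,\|U_ex\|\,\|U_ev\|\le\beta(\beta R^2)^{1/2}\|v\|_{G^\sharp}\le\beta^{5/2}\|v\|_{G^\sharp}.$$
Hence $\|Df(x)v\|_G\le\|v\|_{G'}$. Integrate along the segment from $x'$ to $x$. ∎

The last stage has scalar output. Set $G_D=1$, let $G_{\ell-1}$ be the pullback of $G_\ell$ through $f_\ell$, and put $G=G_0$. Then $\operatorname{tr}G\le(4\beta^7)^D\le K$, and chaining Lemma 2 proves (a). Writing $x_0=u$ and $x_\ell=f_\ell(x_{\ell-1})$, it also gives
$$\|x_\ell\|_{G_\ell}\le\|u\|_G.\tag{1}$$

Let $G_{[h]}$ be the diagonal block of $G$ for the slot of $h$. An admissible edit in that slot satisfies
$$\|u\|_G^2\le B^2\operatorname{tr}G_{[h]},\qquad\text{and}\qquad\sum_h\operatorname{tr}G_{[h]}=\operatorname{tr}G.\tag{2}$$
Since $C(0)=0$, this proves (b).

For (c), let $P$ project onto the eigenvectors of $G$ with eigenvalue above $\varepsilon^2/B^2$. Its rank is at most $B^2\operatorname{tr}G/\varepsilon^2$, the edit $Pu$ is admissible, and $\|u-Pu\|_G\le\varepsilon$. ∎

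## C Proofs for Section 4

### C.1 Estimating one remainder

We use the following published result. It combines the heavy-hitter sketch of Larsen et al. (2016) with the point estimates of Charikar et al. (2002).

**Sparse recovery.** *For $s\ge1$ and $\nu\ge2$, there is a random matrix $\Phi$ with $O(s\log\nu)$ rows and a decoder running in time $s\operatorname{polylog}\nu$ with the following property. For each fixed $y\in\mathbb R^\nu$, with probability at least $1-\nu^{-4}$, the decoder maps $\Phi y$ to an $O(s)$-sparse vector $\tilde y$ with*
$$\|\tilde y-y\|_\infty\le\|y_{-s}\|/\sqrt s.$$
*Here $y_{-s}$ is $y$ with its $s$ entries of largest magnitude deleted.*

**Lemma 3 (Sparse remainder).** *Fix a stage, and let $\nu\ge100$ be at least $b$ times its number of units. There are $O(b\log^3\nu)$ random linear functionals and a rule that maps their values at $x$ to a vector $\tilde r$, given as a sum of $O(b\log^2\nu)$ terms $E_ez_e$. For each fixed $x$ with $\|x\|\le R$, we have $\tilde r=r(x)+\xi$ with probability at least $1-\nu^{-2}$, where the random vector $\xi$ satisfies*
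$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le5\beta^9,\qquad\mathbb E\|\xi\|_G^2\le3\|x\|_{G'}^2\quad\text{for every }G\succeq0 .$$

*Proof.* Put $\kappa=\lceil10\log_2\nu\rceil$ and $y_e=U_ex$. Then $\|y_e\|\le R$ and $\sum_e\mu_e\|y_e\|^2\le\beta R^2$.

*Construction.* Include each unit in $S_0$ independently with probability $\mu_e$. Draw independent uniform signs $\sigma_{j,e}$, and set
$$S_{j+1}=\{e\in S_j:\sigma_{j,e}=-1\}.$$
Thus $\Pr(e\in S_j)=\mu_e2^{-j}$. For each $0\le j<\kappa$, apply an independent sparse recovery matrix with $s=2\kappa b$ to $(y_e)_{e\in S_j}$, padded to length $\nu$. These are the linear functionals of $x$.

Let $\eta_j^2=\beta R^2/(\kappa2^j)$. Move each decoded coordinate toward zero by $\eta_j/\sqrt b$, stopping at zero, and call the resulting blocks $\hat y_{j,e}$. Output
$$\tilde r=\sum_{j<\kappa}2^j\sum_{e\in S_j}\sigma_{j,e}E_e\,r_e(\hat y_{j,e}).$$
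Since $r_e(0)=0$, each level contributes $O(\kappa b)$ nonzero terms.

*Accuracy of a level.* Call a unit heavy at level $j$ if $\|y_e\|>\eta_j$. The number of heavy units in $S_j$ has mean at most $\kappa$. The sum of $\|y_e\|^2/\eta_j^2$ over the other units of $S_j$ also has mean at most $\kappa$. Both are sums of independent variables in $[0,1]$, so each exceeds $2\kappa$ with probability at most $e^{-\kappa/3}\le\nu^{-4}$.

If neither does, deleting $s$ coordinates leaves squared norm at most $2\kappa\eta_j^2$. A successful decoder then has coordinate error at most $\eta_j/\sqrt b$. After shrinking, each coordinate lies between zero and its true value, and
$$\|\hat y_{j,e}\|\le\|y_e\|,\qquad\|\hat y_{j,e}-y_e\|\le2\eta_j\qquad(e\in S_j).\tag{3}$$
Also $\Pr(S_\kappa\ne\emptyset)\le\nu2^{-\kappa}\le\nu^{-9}$. With probability at least $1-4\kappa\nu^{-4}\ge1-\nu^{-2}$, therefore, $S_\kappa$ is empty and (3) holds at every level. Call this the good event.

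For the analysis, put $\bar y_{j,e}=\hat y_{j,e}$ if (3) holds at level $j$, and $\bar y_{j,e}=y_e$ otherwise. Then $\bar y$ always satisfies (3), and (U2) gives
$$\|r_e(\bar y_{j,e})-r_e(y_e)\|\le2\beta\eta_j\|y_e\|.\tag{4}$$

*Telescoping.* The definition of $S_{j+1}$ gives
$$2^j\sigma_{j,e}\mathbf 1_{e\in S_j}=2^j\mathbf 1_{e\in S_j}-2^{j+1}\mathbf 1_{e\in S_{j+1}}.$$
When $S_\kappa$ is empty, these numbers sum over $j<\kappa$ to $\mathbf 1_{e\in S_0}$. On the good event, $\tilde r-r(x)$ therefore equals
$$\xi:=\sum_e(\mathbf 1_{e\in S_0}-\mu_e)E_er_e(y_e)+\sum_{j<\kappa}2^j\sum_{e\in S_j}\sigma_{j,e}E_e\big(r_e(\bar y_{j,e})-r_e(y_e)\big).$$

*Variance.* Reveal $S_0$ and all recovery matrices first, and then the signs level by level. Both $S_j$ and the vectors $\bar y_{j,e}$ are determined before the signs of level $j$ are revealed. All summands of $\xi$ thus have mean zero and are pairwise uncorrelated. Using $\|r_e(y_e)\|\le\beta R\|y_e\|$ and (4),
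$$\begin{aligned}\mathbb E\|\xi\|_G^2&\le\sum_e\mu_eg_e\|y_e\|^2\Big(\beta^2R^2+\sum_{j<\kappa}4^j2^{-j}\cdot4\beta^2\eta_j^2\Big)\\&=(\beta^2R^2+4\beta^3R^2)\|x\|_{G^\sharp}^2\le5\beta^5\|x\|_{G^\sharp}^2 .\end{aligned}$$
This is at most $3\|x\|_{G'}^2$. For $G=I$ we have $g_e\le\beta$, so $\|x\|^2_{G^\sharp}\le\beta^2R^2\le\beta^4$. ∎

### C.2 Proof of Theorem 2

Let $M=\lceil120D^2/\varepsilon^2+100D\beta^9\rceil$. Choose $\nu\le KF/\varepsilon^2$ large enough for Lemma 3 at every stage, with $\nu\ge MD$. At each stage draw $M$ independent copies of the construction, independently across stages. Define the simulated run by
$$\hat x_0=u,\qquad\hat x_\ell=J_\ell\hat x_{\ell-1}+\hat r_\ell,$$
where $\hat r_\ell$ is the average of the $M$ outputs at $\hat x_{\ell-1}$. The estimate is the scalar $\hat x_D$.

*Implementation.* For any linear functional $z$,
$$z^\top\hat x_\ell=z^\top J_\ell\cdots J_1u+\sum_{i\le\ell}z^\top J_\ell\cdots J_{i+1}\hat r_i .\tag{5}$$
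One backward pass from $z$ along the unedited run produces all the row vectors in (5). Make this pass for every sketch functional and for the final output, and store the results. This takes
$$O(DMb\log^3\nu)\le K\varepsilon^{-2}\log^3(F/\varepsilon)$$
passes, none of which depends on $u$.

Given $u$, formula (5) yields the sketches stage by stage. Each functional needs one inner product with $u$ and $O(b)$ operations for each term of the earlier $\hat r_i$. The total number of these terms is at most a constant times the number of functionals. Decoding and evaluating the functions $r_e$ use only the sketches and the unedited activations. This gives the stated evaluation time.

*Error.* The randomness of stage $\ell$ is independent of $\hat x_{\ell-1}$. Consider the ideal process
$$\bar x_0=u,\qquad\bar x_\ell=f_\ell(\bar x_{\ell-1})+\bar\xi_\ell,$$
where $\bar\xi_\ell$ averages the $M$ variables $\xi$ of Lemma 3 at $\bar x_{\ell-1}$. Stop the process when $\|\bar\xi_\ell\|>1$, and let $A_\ell$ be the event that it has not stopped by stage $\ell$.

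On $A_\ell$, Lemma 1 gives $\|\bar x_\ell\|\le R_\ell$, so Lemma 3 applies at the next stage. Markov's inequality gives $\Pr(A_D^c)\le5D\beta^9/M\le0.05$. The actual and ideal processes differ before stopping with probability at most $MD\nu^{-2}\le0.01$.

Put $\theta=\sqrt{3/M}$ and
$$\mathcal E_\ell=\big(\mathbb E\,\mathbf 1_{A_\ell}\|\bar x_\ell-x_\ell\|_{G_\ell}^2\big)^{1/2}.$$
On $A_{\ell-1}$, Lemmas 2 and 3 give
$$\|\bar x_\ell-x_\ell\|_{G_\ell}\le\|\bar x_{\ell-1}-x_{\ell-1}\|_{G_{\ell-1}}+\|\bar\xi_\ell\|_{G_\ell},\qquad\mathbb E\big[\|\bar\xi_\ell\|_{G_\ell}^2\mid\text{past}\big]\le\theta^2\|\bar x_{\ell-1}\|_{G_{\ell-1}}^2 .$$
By Minkowski's inequality and (1),
$$\mathcal E_\ell\le\mathcal E_{\ell-1}+\theta\big(\mathcal E_{\ell-1}+\|u\|_G\big).$$
Since $\mathcal E_0=0$ and $D\theta\le1$,
$$\mathcal E_D\le\big((1+\theta)^D-1\big)\|u\|_G\le2D\theta\|u\|_G\le\varepsilon\|u\|_G/\sqrt{10}.$$
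Because $G_D=1$, it follows that $|\hat x_D-C(u)|\le\varepsilon\|u\|_G$ with probability at least $1-0.05-0.01-0.1>3/4$.

Let $\hat C(u)$ be the median of $O(\log(N/\delta))$ independent repetitions. Hoeffding's inequality and a union bound over the $N$ edits complete the proof. ∎

### C.3 Proof of Corollary 1

Apply Theorem 2 with $N=LH^2\le F$, $\delta=0.01$ and accuracy $\varepsilon/(B\sqrt K)$, where $K\ge1$ bounds $\operatorname{tr}G$. Summing (2) over the heads gives the error bound.

Forming a functional and propagating it backward takes $KF\operatorname{polylog}\nu$ operations. With head dimension $d_v$, each edit has at most $Td_v$ nonzero entries. All inner products with one stored vector therefore take $O(LH^2Td_v)$ operations. This is $O(F)$, because $H\le d$ and the output projections alone take $LTdHd_v$ operations. The remaining work is $NKm^2\operatorname{polylog}\nu$, which is within the stated total. ∎

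## D Proof of Theorem 3

### D.1 The networks

Take $\tau=1$ and $d=H+1$. Each head has dimension one, zero query, key and value matrices, and value bias 1. The output projection sends head $h$ to the basis vector $e_h$, and the token embedding is $-\sum_{h\le H}e_h$. The state entering the MLP sublayer is then $(u,0)$.

The MLP writes one number $z$ into the last coordinate, with $z=0$ in the unedited run. The label has logit zero, and the other logit is the last coordinate of the normalized state. Removing $h$ gives the MLP the input $-\lambda e_h$, where $\lambda=(1+1/d)^{-1/2}$. Its cost is
$$\Psi(z)=\log\Big(1+\exp\frac{z}{\sqrt{1+(1+z^2)/d}}\Big)-\log2 .$$
On $[-9,9]$, the derivative of $\Psi$ is bounded below by a positive absolute constant.

For the example after Theorem 1, let the MLP map its input $y$ to
$$z=H^{-1/2}\sum_hy_h\big(\phi(y_h)+\phi(-y_h)\big).$$
For SiLU and GELU, $\phi(t)+\phi(-t)$ is $O(t^2)$ at zero and positive for $t\ne0$. Thus $C(u)=O(\|u\|^3)$, while every removal has absolute cost of order $H^{-1/2}$.

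For the lower bounds, let $n\le H$ and let $Z$ be an $n\times n$ standard Gaussian matrix. Let $W=Z/\sqrt n$, padded with zero columns. For $p\in\{1,2\}$, the MLP computes
$$z=n^{-1/2}\sum_{i\le n}|(Wy)_i|^p .$$
For $p=2$ we use $t^2=t\phi(t)-t\phi(-t)$, which holds for SiLU and GELU. For $p=1$ we use $|t|=\mathrm{ReLU}(t)+\mathrm{ReLU}(-t)$. In both cases, a product with a weight matrix or its transpose needs at most one product with $Z$ or $Z^\top$.

As $n\to\infty$, we have $\|W\|\le3$ with probability $1-o(1)$. On this event, (B1) holds with $B=5$. Removing $h\le n$ then costs $\Psi(z_h)$, where
$$z_h=\lambda^pn^{-(p+1)/2}Q_h\in[0,9],\qquad Q_h=\|Ze_h\|_p^p .$$

Suppose the algorithm meets the guarantee with error $\eta$. When it succeeds, at least nine tenths of the heads $h\le n$ have error at most $\eta\sqrt{10/n}$. Clip the estimates to $\Psi([0,9])$ and invert $\Psi$. This gives estimates $\hat Q_h$ such that, for $h$ uniform in $\{1,\dots,n\}$,
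$$\Pr\big(|\hat Q_h-Q_h|\le c_1\eta\,n^{p/2}\big)\ge0.6-o(1),\tag{6}$$
with an absolute constant $c_1$.

### D.2 Column norms remain uncertain

Assume $m\le n/1000$ and fix the random seed of the algorithm. Let $P$ and $P'$ project onto the orthogonal complements of its left and right query vectors. Given the answers, the matrix $A=Z-PZP'$ is known, and $Z$ has the law of $A+P\tilde ZP'$ for an independent standard Gaussian $\tilde Z$. This follows by induction on the queries, because orthogonal components of a Gaussian matrix are independent. In particular,
$$\mathbb E\|A\|_F^2=n^2-\mathbb E[\operatorname{rank}P\cdot\operatorname{rank}P']\le mn .$$

Given the answers and $h$, we can write $Ze_h=Ae_h+\rho v$. Here $\rho$ has the chi distribution with $\operatorname{rank}P$ degrees of freedom, and $v$ is an independent vector of length $\|P'e_h\|$. The density of $\rho$ is at most one. The function
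$$Q(t)=\|Ae_h+tv\|_p^p$$
is convex, and $Q(\rho)=Q_h$.

Except with probability $16m/n+o(1)\le0.016+o(1)$, we have
$$\|Ae_h\|^2\le n/16,\qquad Q_h\ge n/2,\qquad\rho\le2\sqrt n .\tag{7}$$
The first bound is Markov's inequality, and the other two follow from the law of large numbers. The first implies $Q(0)\le n/4$ for both values of $p$.

Condition also on $v$. If two radii $t<t'$ both satisfy (7), convexity gives
$$\frac{Q(t')-Q(t)}{t'-t}\ge\frac{Q(t)-Q(0)}{t}\ge\frac{\sqrt n}{8}.$$
The estimate $\hat Q_h$ is fixed under this conditioning. The radii that satisfy (7) and $|Q(t)-\hat Q_h|\le\gamma$ therefore lie in an interval of length $16\gamma/\sqrt n$. Averaging over the conditioning and the seed,
$$\Pr\big(|\hat Q_h-Q_h|\le\gamma\big)\le0.016+o(1)+16\gamma/\sqrt n .$$

Comparison with (6) gives $\eta\ge c_2n^{(1-p)/2}$ for all $n\ge n_0$, with absolute constants $c_2>0$ and $n_0$. Set $H_0=n_0$. For part (a), take $p=2$ and $n=\max\{n_0,1000m\}$. For part (b), take $p=1$ and $n=H$. ∎
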